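# Total variation image reconstruction beyond the 1/k² rate: optimal exponents for the number of matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many products with $A$ and $A^*$ are needed to minimize $\alpha\,\mathrm{TV}(u)+\frac12\|Au-f\|^2$ on a dyadic pixel grid when all other operations are free. Accelerated methods have error $O(1/k^2)$ after $k$ products. We give a deterministic algorithm with error $O(k^{-3}\log^2k)$ for planar images and $O(k^{-2-1/(d-1)})$ in dimension $d\ge3$. The constants depend only on $d$, a known bound for $\|A\|$, and a known bound for the total variation and mean of a minimizer (its maximum intensity, when $d\ge3$). They do not depend on the resolution or on $\alpha$. If the eigenvalues of $A^*A$ are known to decay like $i^{-a}$, both exponents improve by $a$. On sufficiently fine grids, no deterministic or randomized method that sees $A$ only through products has a better worst case, apart from constants and, when $d=2$, the factor $\log^2k$. The algorithm uses exact proximal steps and exact centroids of log-concave densities, so the results concern product counts and not running time.

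**Keywords** Total variation image reconstruction · Matrix-vector complexity · Variable stepsize · Haar basis · Log-concave density · Lower bounds

## 1 Introduction

Total variation (TV) reconstruction recovers an image $u$ from data $f$ by solving

$$\min_u\ \Psi(u):=g(u)+H(u),\qquad g(u)=\alpha\,\mathrm{TV}(u),\qquad H(u)=\tfrac12\|Au-f\|^2. \tag{1.1}$$

Here $\alpha>0$ and the linear map $A$ models the scanner. We consider real images on a periodic grid with $n^d$ pixels, where $d\ge2$ and $n$ is a power of two. To compare different resolutions, we regard an image as a piecewise constant function on $[0,1)^d$, use the $L^2$ inner product, and set

$$\mathrm{TV}(u)=n^{1-d}\sum_i\|(\nabla u)_i\|,$$

where $(\nabla u)_i\in\mathbb R^d$ contains the forward differences at pixel $i$. Other normalizations amount to rescaling $\alpha$ and $A$.

In parallel magnetic resonance (MR) imaging, products with $A$ and $A^*$ are the costly operations. Chen, Hager, Yashtini, Ye and Zhang [5] introduced Bregman operator splitting with variable stepsize (BOSVS) for this setting, and their experiments show that long Barzilai-Borwein steps save many products. This raises the question of how few products can suffice.

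BOSVS has an ergodic $O(1/k)$ rate [11]. With exact TV denoising steps, FISTA has an $O(1/k^2)$ rate [2]. Accelerated splitting [20] and gradient sliding [15] obtain the same dependence on the fidelity term without exact denoising. The order $1/k^2$ is optimal for least squares problems whose solution is only known to lie in a Euclidean ball [18, 19]; see [4, 8] for related lower bounds against randomized methods. However, images of bounded variation form a much smaller set than a ball. We show that this changes the exponent, and we determine the new exponent.

For $V>0$, define

$$K_V=\begin{cases}\{u:\ \mathrm{TV}(u)\le V,\ \ |\int u|\le V\}, & d=2,\\[2pt] \{u:\ \mathrm{TV}(u)\le V,\ \ \|u\|_\infty\le V\}, & d\ge3.\end{cases}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^*A$, and assume that

$$\lambda_i\le L\,i^{-a}\quad\text{for all } i, \tag{1.2}$$

where $L>0$ and $a\ge0$ are known. The case $a=0$ assumes only that $\|A\|^2\le L$. It is the relevant case for subsampled Fourier operators, whose nonzero eigenvalues need not decay. Put

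$$\gamma=2+\frac1{d-1}+a. \tag{1.3}$$

Consider problems that satisfy (1.2) and have a minimizer in $K_V$. Theorems 4.2 and 5.2 show that, on fine enough grids, the smallest worst-case error after $k$ products is of order

$$LV^2k^{-\gamma}.$$

This is exact up to constants when $d\ge3$, and up to a factor $\log^2k$ when $d=2$. For $a=0$, the number of products needed to reach accuracy $\varepsilon$ drops from order $\varepsilon^{-1/2}$ to nearly $\varepsilon^{-1/3}$ for planar images, and to $\varepsilon^{-2/5}$ for volumes. No restricted isometry, strong convexity or error bound is assumed.

The closest earlier work known to us is the following. Karmarkar, O'Carroll and Sidford [12] improve the classical product counts for matrix games, and for bilinear problems with Schatten norm bounds, by storing directions of large curvature. Our treatment of $a>0$ follows that idea. Guzmán [10] asked for the optimal rates of smooth convex minimization when the feasible set is smaller than the ball of the smoothness norm. For $\ell_p$ balls and Euclidean smoothness, our analysis gives the rate $k^{-1-2/p}$. That special case may have been obtained elsewhere, and we claim no priority for it. Our subject is the pair of resolution-independent bounds for TV.

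The algorithm combines several known devices. It evaluates gradients at a convex combination of two points, as in [1], and tests steps against a target level, as in [14]. It generates trial points by a center of gravity rule [16], in a form related to Bayes point learning [9]. The comparison with a translated prior in Lemma 3.3 is standard for exponential weights [7].

### 1.1 Outline of the paper

Section 2 presents the algorithm, and Sect. 3 analyzes it for an arbitrary convex regularizer. Section 4 derives the rates for TV, and Sect. 5 proves the lower bound. Section 6 relates the algorithm to BOSVS and FISTA. Section 7 lists what remains open.

### 1.2 Notation

All norms are Euclidean or $L^2$ norms unless a subscript is shown. We write $t_+=\max\{t,0\}$, and $\partial$ denotes the subdifferential. The coordinates of $u$ in a fixed orthonormal basis are $c_i(u)$. For $\sigma>0$, define

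$$I_\sigma(u)=\sum_i\min\left\{\frac{|c_i(u)|}{\sigma},\ \frac{c_i(u)^2}{\sigma^2}\right\}.$$

The centroid of a positive integrable function $\pi$ is $\int u\,\pi(u)\,du\big/\int\pi(u)\,du$. A *product* is one application of $A$ or $A^*$ to a vector.

## 2 Proposed algorithm

In this section and the next, $g$ is any proper closed convex function on a finite-dimensional Euclidean space. The algorithm receives $L$, $a$, a number $\sigma_0>0$, and real numbers $\kappa_j$ satisfying

$$\kappa_0=1,\qquad 2\kappa_j\le\kappa_{j+1}\le4\kappa_j. \tag{2.1}$$

Its remaining parameters are $\Gamma=2\cdot4^{2+a}+7$ and

$$\sigma_j=2^{-j}\sigma_0,\qquad \theta_j=\frac1{\kappa_j},\qquad \Lambda_j=L\kappa_j^{-a},\qquad \delta_j=\theta_j\Lambda_j,\qquad \Delta_j=36\,\delta_j\sigma_j^2. \tag{2.2}$$

The algorithm, shown in Fig. 1, maintains an image $x$, an upper bound $U$ for $\Psi(x)$, an unnormalized density $\pi$ on images, and a subspace $W$ of the data space. The orthogonal projector onto $W$ is $P$.

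---

**CENTROID CUTS WITH VARIABLE STEPSIZE (CCVS)**

**Phase 0.** Set $W=\{0\}$. Let $x$ be the minimizer and $U$ the minimum value of
$$g(u)+H(0)+\langle\nabla H(0),u\rangle+\tfrac L2\|u\|^2.$$

**Phase $j=1,2,\dots$** Set $\pi(u)=\prod_i(2\sigma_j)^{-1}\exp(-|c_i(u)|/\sigma_j)$, and perform $\lceil\Gamma\kappa_j\rceil$ iterations of the following steps.

**Step 1.** Let $z$ be the centroid of $\pi$, and set $y=(1-\theta_j)x+\theta_jz$.

**Step 2.** Define
$$\Phi(u)=g(u)+H(y)+\langle\nabla H(y),u-y\rangle+\tfrac12\|PA(u-y)\|^2.$$
Let $z^+$ be the minimizer and $\mu$ the minimum value of $\Phi(u)+\frac{\delta_j}2\|u-z\|^2$. Set $s=z^+-z$.

**Step 3 (cut).** If $\mu>U-\Delta_j/2$, multiply $\pi(u)$ by
$$\exp\left[-\left(1-\frac{\langle s,u-z\rangle}{6\sigma_j\|s\|}\right)_+\right]$$
and end the iteration. If $s=0$, the factor is taken to be 1.

**Step 4 (descent).** If $\|(I-P)As\|^2\le\Lambda_j\|s\|^2$, replace $x$ by $(1-\theta_j)x+\theta_jz^+$, replace $U$ by $(1-\theta_j)U+\theta_j\mu$, and end the iteration.

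**Step 5 (curvature update).** Set $w=(I-P)As$ and replace $W$ by $W+\operatorname{span}\{w,AA^*w\}$.

---

**Fig. 1** CCVS

Every iteration is exactly one of three types: a cut, a descent, or a curvature update.

Phase 0 uses one product. An iteration uses two products for $H(y)$ and $\nabla H(y)$, and at most one for $As$. Step 5 uses three more, to compute $A^*w$, $AA^*w$ and $A^*AA^*w$. Thus $A^*$ is always known on $W$, so $PA$ is known and Step 2 requires no further products. Each iteration costs at most six products.

## 3 Convergence analysis

Assume (1.2) throughout. The first lemma shows that a descent lowers $U$ by a definite amount, while a cut separates $z$ from every sufficiently good image by a definite margin.

**Lemma 3.1**

(I) *At all times $\Psi(x)\le U$. The value $U$ never increases, and each descent in phase $j$ decreases it by at least $\theta_j\Delta_j/2$.*

(II) *Suppose that a cut occurs in phase $j$ and that $\Psi(\bar u)<U-\Delta_j$. Then $s\ne0$ and*
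$$\langle s,\bar u-z\rangle\ge6\sigma_j\|s\|.$$

*Proof* We omit the index $j$. Since $H$ is quadratic,

$$\Psi(u)=\Phi(u)+\tfrac12\|(I-P)A(u-y)\|^2\ge\Phi(u). \tag{3.1}$$

After phase 0, the inequality $\Psi(x)\le U$ follows from $\|A\|^2\le L$. Suppose that it holds before a descent, and let $x^+$ be the new image. Then $x^+-y=\theta s$. By (3.1), the test in Step 4, the convexity of $\Phi$, and the identity $\delta=\theta\Lambda$,

$$\Psi(x^+)\le(1-\theta)\Phi(x)+\theta\Phi(z^+)+\frac{\theta^2\Lambda}2\|s\|^2\le(1-\theta)U+\theta\mu.$$

The right side is the new value of $U$. It is at most $U-\theta\Delta/2$ because Step 3 did not apply. This proves (I).

The optimality condition in Step 2 is $-\delta s\in\partial\Phi(z^+)$. Therefore

$$\Phi(\bar u)\ge\Phi(z^+)-\delta\langle s,\bar u-z^+\rangle=\mu+\frac\delta2\|s\|^2-\delta\langle s,\bar u-z\rangle.$$

Under the hypotheses of (II), we also have $\mu>U-\Delta/2>\Phi(\bar u)+\Delta/2$. Combining these inequalities gives

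$$\delta\langle s,\bar u-z\rangle>\frac\Delta2+\frac\delta2\|s\|^2\ge\sqrt{\delta\Delta}\,\|s\|=6\delta\sigma\|s\|.$$

The strict inequality excludes $s=0$. □

**Lemma 3.2** *Phase $j$ contains at most $\kappa_j$ curvature updates. If $a=0$, it contains none.*

*Proof* At a curvature update, $\|w\|^2>\Lambda_j\|s\|^2$ and

$$\|w\|^2=\langle w,As\rangle\le\|A^*w\|\,\|s\|.$$

Hence $\|A^*w\|^2>\Lambda_j\|w\|^2$.

Let $w_1,\dots,w_t$, with $t\ge1$, be the vectors generated by Step 5 during the phase. Each is orthogonal to the current $W$. For $i<l$, it follows that $\langle w_l,w_i\rangle=0$ and $\langle A^*w_l,A^*w_i\rangle=0$. Thus $\|A^*w\|^2>\Lambda_j\|w\|^2$ for every nonzero $w$ in their $t$-dimensional span. The Courant-Fischer theorem gives

$$Lt^{-a}\ge\lambda_t>\Lambda_j=L\kappa_j^{-a}.$$

This is impossible if $a=0$, and it implies $t<\kappa_j$ if $a>0$. □

To count the cuts, we use Grünbaum's inequality in its log-concave form [17]: *a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$.*

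**Lemma 3.3** *Suppose that $\Psi(\bar u)<U-\Delta_j$ throughout phase $j$. Then the phase contains at most $8I_{\sigma_j}(\bar u)$ cuts.*

*Proof* Write $\sigma=\sigma_j$, and suppose that there are $t$ cuts. Let $z_l$ be the centroid and $v_l=s/\|s\|$ the unit direction at the $l$-th cut. Let $\pi_0$ be the initial density of the phase, and define

$$\chi_l(u)=\left(1-\frac{\langle v_l,u-z_l\rangle}{6\sigma}\right)_+,\qquad \pi_l=\pi_0\,e^{-\chi_1-\cdots-\chi_l},\qquad Z_l=\int\pi_l.$$

Then $Z_0=1$, and each $\pi_l$ is log-concave because the $\chi_l$ are convex.

We first bound $Z_t$ from above. On the half-space $\langle v_l,u-z_l\rangle\le0$ we have $\chi_l\ge1$. By Grünbaum's inequality, this half-space carries at least a fraction $1/e$ of the mass of $\pi_{l-1}$. Hence

$$\frac{Z_l}{Z_{l-1}}\le1-e^{-1}(1-e^{-1})<e^{-1/4},$$

and so

$$\log Z_t\le-t/4. \tag{3.2}$$

For a lower bound, let $\xi$ be a random vector with density $\pi_0$. Its coordinates $\xi_i$ are independent and symmetric, with variance $2\sigma^2$. Substitute $u=\bar u+\xi$ in the integral defining $Z_t$ and apply Jensen's inequality to obtain

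$$\log Z_t\ge-\sum_i\frac{\mathbb E|c_i(\bar u)+\xi_i|-\mathbb E|\xi_i|}{\sigma}-\sum_{l=1}^t\mathbb E\,\chi_l(\bar u+\xi). \tag{3.3}$$

Direct integration gives $\mathbb E|c+\xi_i|=|c|+\sigma e^{-|c|/\sigma}$. Since $\tau+e^{-\tau}-1\le\min\{\tau,\tau^2\}$ for $\tau\ge0$, the first sum in (3.3) is at most $I_\sigma(\bar u)$.

By Lemma 3.1(II), $\langle v_l,\bar u-z_l\rangle\ge6\sigma$. Since $v_l$ is a unit vector,

$$\mathbb E\,\chi_l(\bar u+\xi)\le\frac{\mathbb E(-\langle v_l,\xi\rangle)_+}{6\sigma}=\frac{\mathbb E|\langle v_l,\xi\rangle|}{12\sigma}\le\frac{\sqrt2}{12}<\frac18.$$

Thus $\log Z_t\ge-I_\sigma(\bar u)-t/8$. Comparison with (3.2) completes the proof. □

The dimension does not appear in Lemma 3.3. Moreover, a coefficient larger than $\sigma$ is charged only linearly, whereas a Euclidean distance argument would charge its square. This is the source of the improved exponent.

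**Theorem 3.4** *Let $g$ be proper, closed and convex, and assume* (1.2) *and* (2.1)*. Suppose that $\bar u\in\operatorname{dom}g$ satisfies*

$$I_{\sigma_i}(\bar u)\le\kappa_i,\qquad0\le i\le j. \tag{3.4}$$

*Then CCVS completes phase $j$ within $12(\Gamma+1)\kappa_j$ products, and from then on*

$$\Psi(x)-\Psi(\bar u)\le\Delta_j=\frac{36L\sigma_j^2}{\kappa_j^{1+a}}.$$

*Proof* By Lemma 3.1(I), it suffices to show that $U-\Psi(\bar u)\le\Delta_j$ at the end of phase $j$. We use induction on $j$.

Since $I_{\sigma_0}(\bar u)\le1$, no coefficient of $\bar u$ exceeds $\sigma_0$ in absolute value. Hence $\|\bar u\|^2=\sigma_0^2I_{\sigma_0}(\bar u)\le\sigma_0^2$. By the convexity of $H$, phase 0 gives

$$U\le\Psi(\bar u)+\tfrac L2\|\bar u\|^2\le\Psi(\bar u)+\Delta_0.$$

Suppose that the claim holds for $j-1$ and fails for $j$. Since $U$ is nonincreasing, $U-\Psi(\bar u)>\Delta_j$ throughout phase $j$. By Lemmas 3.2 and 3.3, the phase has at most $\kappa_j$ curvature updates and at most $8\kappa_j$ cuts. It therefore has at least

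$$(\Gamma-9)\kappa_j=2(4^{2+a}-1)\kappa_j$$

descents, which together reduce $U$ by at least $(4^{2+a}-1)\Delta_j$. By (2.1) and (2.2), $\Delta_{j-1}\le4^{2+a}\Delta_j$. Thus the phase ends with $U-\Psi(\bar u)\le\Delta_j$, a contradiction.

Finally, (2.1) gives $\sum_{i=1}^j\kappa_i\le2\kappa_j-2$. The number of products is at most

$$1+6(\Gamma+1)\sum_{i=1}^j\kappa_i\le12(\Gamma+1)\kappa_j. \qquad\square$$

When $a=0$, we have $P=0$ throughout and the test in Step 4 can be omitted. The proof then uses only the inequalities $\Phi(u)\le\Psi(u)\le\Phi(u)+\frac L2\|u-y\|^2$. It therefore applies to every convex fidelity term with an $L$-Lipschitz gradient, with evaluations of $(H,\nabla H)$ in place of products.

If the coefficients of $\bar u$ have $\ell_p$ norm at most $R$, where $1\le p\le2$, then $I_\sigma(\bar u)\le(R/\sigma)^p$. Taking $\sigma_0=R$ and $\kappa_j=2^{pj}$ gives the error $O(LR^2k^{-1-2/p-a})$, which includes the rate mentioned in the introduction.

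## 4 Rates for total variation

We now use the orthonormal Haar basis. It consists of the constant function and, for each dyadic cube $Q$ of side $2^{-l}>1/n$, of $2^d-1$ functions supported on $Q$ with values $\pm2^{ld/2}$.

In the plane we need a theorem of Cohen, DeVore, Petrushev and Xu [6]: *for a function of bounded variation on the unit square, the $i$-th largest nonconstant Haar coefficient, in absolute value, is at most an absolute constant times the variation divided by $i$.*

**Lemma 4.1** *There is a constant $C_d$, depending only on $d$, with the following property. Let $\sigma_0=C_dV$, and let*

$$\kappa_j=(j+1)2^j\quad\text{if }d=2,\qquad\qquad\kappa_j=2^{(2-2/d)j}\quad\text{if }d\ge3.$$

*Then* (2.1) *holds, and $I_{\sigma_j}(u)\le\kappa_j$ for all $u\in K_V$ and $j\ge0$.*

*Proof* Condition (2.1) is immediate.

Let $d=2$. The variation of the piecewise constant function $u$ is at most $\sqrt2\,\mathrm{TV}(u)$, and its constant coefficient is $\int u$. By [6], the $i$-th largest of all the $|c_i(u)|$ is at most $C'V/i$ for an absolute constant $C'$. With $t=C'V/\sigma$,

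$$I_\sigma(u)\le\sum_{i\le t}\frac ti+\sum_{i>t}\frac{t^2}{i^2}\le t\bigl(3+(\log t)_+\bigr).$$

Take $C_2=3C'$. For $\sigma=\sigma_j$ we have $t=2^j/3$, and the right side is at most $(j+1)2^j$.

Now let $d\ge3$, and put $p=2-2/d$. A Haar function $\psi$ on a cube $Q$ of side $2^{-l}$ changes sign when one half of $Q$ is translated onto the other half along some coordinate direction. This direction can be chosen to depend only on which of the $2^d-1$ types $\psi$ has. Pairing the points of the two halves gives

$$|\langle u,\psi\rangle|\le2^{ld/2}\,2^{-l-1}\,n^{1-d}\sum|\text{jump of }u|,$$

where the sum is over the pixel faces inside $Q$ that are normal to this direction. Summing over cubes and types, and also using $\|u\|_\infty\le V$, we obtain

$$\sum_{\text{level }l}|c_i(u)|\le2^{d-1}2^{l(d/2-1)}V,\qquad\max_{\text{level }l}|c_i(u)|\le2^{-ld/2}V.$$

With $t=V/\sigma$, the contribution of level $l$ to $I_\sigma(u)$ is therefore at most

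$$2^{d-1}\min\{t\,2^{l(d/2-1)},\ t^22^{-l}\}.$$

Both arguments of the minimum equal $t^p$ at the real number $l$ for which $2^l=t^{2/d}$. Away from that point the minimum decreases geometrically, with ratio at most $2^{-1/2}$ on one side and $1/2$ on the other. Its sum over $l$ is thus at most $6t^p$. The constant coefficient contributes at most $\min\{t,t^2\}\le t^p$. Hence

$$I_\sigma(u)\le(1+3\cdot2^d)t^p\le2^{d+2}(V/\sigma)^p.$$

Since $p\ge1$, the choice $C_d=2^{d+2}$ suffices. □

**Theorem 4.2** *Consider* (1.1) *on a dyadic grid in dimension $d\ge2$, and assume* (1.2)*. Run CCVS with the Haar basis and the parameters of Lemma 4.1. After $k\ge2$ products, the current image satisfies, for every $\bar u\in K_V$,*

$$\Psi(x)-\Psi(\bar u)\le\begin{cases}CLV^2k^{-\gamma}\log^2k, & d=2,\\ CLV^2k^{-\gamma}, & d\ge3,\end{cases}$$

*where $\gamma$ is given by* (1.3) *and $C$ depends only on $d$ and $a$. In particular, this bounds $\Psi(x)-\min\Psi$ whenever $K_V$ contains a minimizer.*

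*Proof* Let $j$ be the largest index with $12(\Gamma+1)\kappa_j\le k$, and let $j=0$ if there is none. Phase $j$ is completed within $k$ products, and (2.1) gives

$$\frac k{48(\Gamma+1)}\le\kappa_j\le k.$$

By Theorem 3.4 and Lemma 4.1,

$$\Psi(x)-\Psi(\bar u)\le36\,C_d^2\,LV^2\,4^{-j}\kappa_j^{-1-a}.$$

If $d=2$, then $4^{-j}=(j+1)^2\kappa_j^{-2}$ and $j\le\log_2k$. If $d\ge3$, then $4^{-j}=\kappa_j^{-1-1/(d-1)}$. Substitution completes the proof. □

The proof uses TV only through the condition $\bar u\in K_V$. The theorem therefore remains valid when convex constraints or other convex penalties are added to $g$. It also holds for the complex images of MR imaging: use Haar coordinates for the real and imaginary parts, double $\sigma_0$, and note that $I_{2\sigma}\le I_\sigma/2$.

## 5 Lower bound

A *method* may know $n$, $d$, $\alpha$, $L$, $a$, $V$ and $f$. It may use randomness and unlimited computation, and may output any image. Its only other access to $A$ is through adaptively chosen products.

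We reduce from the problem of detecting the rank of a random projector. The conditioning argument below follows those used for Gaussian and Wishart matrices in [4, 21].

**Lemma 5.1** *Let $\Pi$ be a uniformly distributed orthogonal projector in $\mathbb R^{2m+1}$ of rank $r$. Suppose that a randomized test makes $q\le m/10$ adaptive queries $v\mapsto\Pi v$. Its acceptance probabilities for $r=m$ and $r=m+1$ differ by less than $1/4$.*

*Proof* Fix the random seed of the test. After $j$ queries, let $S_j$ be the span of the queries and their answers. This subspace is invariant under $\Pi$, and $\Pi$ is known on it. We may therefore assume that the next query $v$ is a unit vector in $S_j^\perp$.

We show inductively that, given the history, $\dim S_j=2j$ and the restriction of $\Pi$ to $S_j^\perp$ is a uniform projector of rank $r-j$. If this holds for $j$, then

$$\Pi v=Xv+\sqrt{X(1-X)}\,\xi,\qquad X=\|\Pi v\|^2\sim\mathrm{Beta}\left(\frac{r-j}2,\frac{2m+1-r-j}2\right).$$

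Invariance under orthogonal maps fixing $S_j$ and $v$ pointwise shows that $\xi$ is a uniform unit vector orthogonal to $S_j$ and $v$, independent of $X$. The plane spanned by $v$ and $\xi$ is invariant under $\Pi$, which has rank one on it. Invariance under the maps that also fix $\xi$ gives the assertion for $j+1$.

Thus only the law of $X$ depends on $r$. With $t=(m-j)/2$, the two laws are $\mathrm{Beta}(t,t+\frac12)$ and $\mathrm{Beta}(t+\frac12,t)$, and their density ratio is $\sqrt{(1-X)/X}$. If $\psi_0$ denotes the digamma function, their Kullback-Leibler divergence is

$$\tfrac12\bigl(\psi_0(t+\tfrac12)-\psi_0(t)\bigr)\le\tfrac12\bigl(\psi_0(t+1)-\psi_0(t)\bigr)=\frac1{m-j}.$$

By the chain rule, the divergence between the two histories is at most $q/(m-q)\le1/9$. Pinsker's inequality bounds the difference of the acceptance probabilities by $\sqrt{1/18}<1/4$. □

We need two further facts. First, if $\zeta$ is a uniform unit vector in $\mathbb R^{m+1}$ and $m\ge2$, then a coordinate $\zeta_0$ has density at most $\sqrt{(m+1)/(2\pi)}$. Hence

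$$\Pr\left(\zeta_0^2\le\frac1{200m}\right)\le\frac1{10}. \tag{5.1}$$

Second, Kashin's theorem [13] gives an absolute constant $c_0>0$ and, for every $m$, an $m\times2m$ matrix $F$ with orthonormal rows such that $\|F^*y\|_1\ge c_0\sqrt m\,\|y\|$ for all $y$. Comparing support functions gives

$$F\bigl([-1,1]^{2m}\bigr)\supset\{y\in\mathbb R^m:\ \|y\|\le c_0\sqrt m\}. \tag{5.2}$$

**Theorem 5.2** *Let $d\ge2$ and $a\ge0$. There are constants $c,C>0$, depending only on $d$ and $a$, with the following property. Let $\alpha,L,V>0$ and $k\ge1$, and let $n$ be a power of two with $n^{d-1}\ge Ck$. For every method using at most $k$ products, there are $A$ and $f$ such that* (1.2) *holds,* (1.1) *has a minimizer in $K_V$, and the output $u$ satisfies*

$$\Psi(u)-\min\Psi>cLV^2k^{-\gamma}$$

*with probability at least $1/2$.*

*Proof* Take $m=\max\{10(k+2),m_0\}$, where $m_0$ is a sufficiently large integer depending only on $d$. Choose $C$ so that $m\le Ck$.

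*A family of images on which TV is constant.* Let $\ell$ be the smallest number of the form $2^{-i}$ with $m\ell^{d-1}\ge1$. Then

$$1/n\le\ell<2m^{-1/(d-1)}.$$

There are $(2\ell)^{-d}$ cubes of side $\ell$ whose lower corners lie on the lattice of spacing $2\ell$. For $m_0$ large, this number is at least $4m$. Select distinct such cubes $Q_i,Q_i'$ for $1\le i\le2m$. Define

$$h=\frac V{8dm\ell^{d-1}},\qquad u_b=h\sum_{i=1}^{2m}\Bigl((1+b_i)\mathbf 1_{Q_i}+(1-b_i)\mathbf 1_{Q_i'}\Bigr),\qquad b\in[-1,1]^{2m}.$$

No forward difference stencil meets two of the cubes, so TV is additive over the terms of $u_b$. All the indicators have the same TV, which is at most $2d\ell^{d-1}$. Hence $\mathrm{TV}(u_b)=\tau$ for a number $0<\tau\le V$ independent of $b$. Also $\|u_b\|_\infty\le2h\le V$. Thus $u_b\in K_V$.

Fix $\omega\in\partial\mathrm{TV}(u_0)$. By homogeneity, $\langle\omega,u\rangle\le\mathrm{TV}(u)$ for all $u$, with equality at $u_0$. Since $u_0=(u_b+u_{-b})/2$, it follows that

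$$\langle\omega,u_b\rangle=\mathrm{TV}(u_b)=\tau\quad\text{for all }b. \tag{5.3}$$

*The problem instances.* Define a linear map $E$ by

$$(Eu)_i=\frac{\langle u,\mathbf 1_{Q_i}-\mathbf 1_{Q_i'}\rangle}{\sqrt2\,\ell^{d/2}}.$$

Then $\|E\|=1$ and $Eu_b=\sqrt2\,h\ell^{d/2}b$. Let $e_0,\dots,e_{2m}$ be the standard basis of $\mathbb R^{2m+1}$, and let $J$ embed $\mathbb R^m$ isometrically as $Y=\operatorname{span}\{e_1,\dots,e_m\}$. Put

$$\rho=\sqrt{\tfrac12L(m+1)^{-a}},\qquad\eta=\frac\rho{\|\omega\|},\qquad\beta=\frac{c_0h\ell^{d/2}}{10}.$$

For an orthogonal projector $\Pi$ in $\mathbb R^{2m+1}$, define

$$Au=\bigl(\rho\,\Pi JFEu,\ \ \eta\langle\omega,u\rangle\bigr),\qquad f=\bigl(-\rho\beta\,\Pi e_0,\ \ \eta\tau+\alpha/\eta\bigr).$$

The rank of $A$ is at most $m+1$, and $\|A\|^2\le2\rho^2=L(m+1)^{-a}$. Thus (1.2) holds.

Set $v(u)=e_0+\beta^{-1}JFEu$, which lies in $e_0+Y$. Expanding the fidelity term gives

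$$\Psi(u)=\text{const}+\alpha\bigl(\mathrm{TV}(u)-\langle\omega,u\rangle\bigr)+\frac{\eta^2}2\bigl(\langle\omega,u\rangle-\tau\bigr)^2+\frac{\rho^2\beta^2}2\|\Pi v(u)\|^2. \tag{5.4}$$

The last three terms are nonnegative.

*Rank $m$.* Let $\Pi$ be uniform of rank $m$. Almost surely its kernel meets $\operatorname{span}\{e_0\}+Y$ in a line. By invariance, this line is spanned by a uniform unit vector $\zeta$ of that $(m+1)$-dimensional space. By (5.1), with probability at least $9/10$,

$$\|\zeta/\zeta_0-e_0\|\le10\sqrt{2m}.$$

On this event, (5.2) and the choice of $\beta$ provide $b\in[-1,1]^{2m}$ with $v(u_b)=\zeta/\zeta_0$. By (5.3), all three nonnegative terms in (5.4) vanish at $u_b$. Hence $u_b\in K_V$ is a minimizer. Moreover, with $\varepsilon=\rho^2\beta^2/(400m)$,

$$\Psi(u)-\min\Psi\le\varepsilon\quad\Longrightarrow\quad\|\Pi v(u)\|^2\le\frac1{200m}. \tag{5.5}$$

*Rank $m+1$.* Now let $\Pi$ be uniform of rank $m+1$. Almost surely its range meets $Y^\perp$ in a line, spanned by a uniform unit vector $\nu$ of the $(m+1)$-dimensional space $Y^\perp$. For every $v\in e_0+Y$,

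$$\|\Pi v\|\ge|\langle\nu,v\rangle|=|\nu_0|.$$

By (5.1), with probability at least $9/10$ no image satisfies the right side of (5.5).

*The reduction.* Suppose that a method has error at most $\varepsilon$ with probability at least $1/2$ on every instance that satisfies (1.2) and has a minimizer in $K_V$. Given access to $\Pi$, run the method on the instance above, allowing it at most $k$ products. Accept if it outputs an image $u$ with $\|\Pi v(u)\|^2\le1/(200m)$.

This test uses one query to form $f$, one for each product, and one for the final check. The total is at most $k+2\le m/10$. It accepts with probability at least $9/20$ when the rank is $m$, and at most $1/10$ when the rank is $m+1$. This contradicts Lemma 5.1.

Finally, $\ell^{2-d}\ge2^{2-d}m^{(d-2)/(d-1)}$. For constants $c',c''>0$ depending only on $d$ and $a$, we obtain

$$\varepsilon\ge c'LV^2m^{-3-a}\ell^{2-d}\ge c''LV^2m^{-\gamma}.$$

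Since $m\le Ck$, the theorem follows. □

## 6 Connection with BOSVS and FISTA

Let $a=0$. Then Step 2 becomes

$$z^+=\arg\min_u\left\{\alpha\,\mathrm{TV}(u)+\frac{\delta_j}2\bigl\|u-z+\delta_j^{-1}A^*(Ay-f)\bigr\|^2\right\},\qquad\delta_j=\frac L{\kappa_j}.$$

This is the denoising subproblem of SpaRSA [22], which BOSVS treats by one splitting sweep. As with Barzilai-Borwein steps, $\delta_j$ may be far smaller than $\|A\|^2$. CCVS differs in two respects. It evaluates the gradient at $y$ instead of $z$, and it responds to a rejected step by moving $z$ instead of increasing $\delta_j$. Lemma 3.3 bounds the number of such rejections.

The rates of Theorem 4.2 cannot be obtained from a sharper analysis of FISTA. Suppose that there are at least $2k+1$ pixels. Write the quadratic example in [19, Theorem 2.1.7] as a consistent least squares problem, and rotate and scale it so that its solution is the constant image with value $V$. This image lies in $K_V$ and minimizes (1.1) for every $\alpha\ge0$.

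When $\alpha=0$, the FISTA iterates started from zero lie in the span of the preceding gradients. Their error after $k$ iterations is therefore at least $3LV^2/(32(k+1)^2)$. The iterates depend continuously on $\alpha$, so half of this bound holds for all sufficiently small $\alpha>0$. Hence the worst case of FISTA over the problems covered by Theorem 4.2 is no better than order $LV^2/k^2$.

## 7 Conclusion

For TV reconstruction with a minimizer in $K_V$ and eigenvalues bounded by $Li^{-a}$, the optimal resolution-independent exponent of the error in the number of products is $2+1/(d-1)+a$. A deterministic algorithm attains this exponent, and randomization does not improve it.

Three questions remain open.

1. For $d=2$, the upper and lower bounds differ by $\log^2k$.
2. The lower bound is a worst case over black-box operators and unrestricted data. Methods that exploit the formula for a particular MR operator might do better.
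3. CCVS saves products at the price of expensive auxiliary computations. Centroids can be approximated by sampling [3, 17], but we have neither analyzed the arithmetic cost nor tested the method numerically. Any cheaper rule for choosing $z$ that satisfies the bound of Lemma 3.3 would inherit the rates proved here.

## References

1. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
2. Beck, A., Teboulle, M.: Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process. **18**, 2419–2434 (2009)
3. Bertsimas, D., Vempala, S.: Solving convex programs by random walks. J. ACM **51**, 540–556 (2004)
4. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)
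5. Chen, Y., Hager, W.W., Yashtini, M., Ye, X., Zhang, H.: Bregman operator splitting with variable stepsize for total variation image reconstruction. Comput. Optim. Appl. **54**, 317–342 (2013)
6. Cohen, A., DeVore, R., Petrushev, P., Xu, H.: Nonlinear approximation and the space $BV(\mathbb R^2)$. Am. J. Math. **121**, 587–628 (1999)
7. Dalalyan, A., Tsybakov, A.B.: Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. Mach. Learn. **72**, 39–61 (2008)
8. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
9. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)
10. Guzmán, C.: Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. In: Conference on Learning Theory (2015)
11. Hager, W.W., Yashtini, M., Zhang, H.: An $O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm. SIAM J. Numer. Anal. **54**, 1535–1556 (2016)
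12. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426 (2025)
13. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. **11**, 317–333 (1977)
14. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
15. Lan, G., Ouyang, Y.: Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. **82**, 361–394 (2022)
16. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)
17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
18. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
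19. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
20. Ouyang, Y., Chen, Y., Lan, G., Pasiliao, E.: An accelerated linearized alternating direction method of multipliers. SIAM J. Imaging Sci. **8**, 644–681 (2015)
21. Sun, X., Woodruff, D.P., Yang, G., Zhang, J.: Querying a matrix through matrix-vector products. In: International Colloquium on Automata, Languages, and Programming (2019)
22. Wright, S.J., Nowak, R.D., Figueiredo, M.A.T.: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. **57**, 2479–2493 (2009)
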